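# A Perceptron Proof of Simultaneous Train and Test Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns learning linear classifiers when an adversary perturbs both the training inputs and the test inputs. Awasthi, Balakrishnan and Vijayaraghavan (2022) showed that, for Gaussian inputs and arbitrary labels, the optimal robust loss can be approximated within a constant factor in polynomial time. Their proof analyzes a sequence of constrained hinge loss programs over shrinking bands.

We give a short, self-contained proof of their theorem. The algorithm is a weighted perceptron with no projections, step sizes or warm start. Its analysis consists of one Gaussian change of measure followed by the classical perceptron argument. It covers every $\ell_q$ norm, has explicit constants, and uses $O(n/\varepsilon^3)$ samples.

## 1. Introduction

A learning algorithm can meet corrupted data twice: when it is trained, and when its output is used. Awasthi et al. (2022) introduced *train-and-test robustness* to treat the two together. Their main theorem (Theorem 4 in their paper) concerns linear classification with Gaussian inputs and arbitrary labels, where every input may be moved a bounded distance in $\ell_q$ norm. It gives an efficient learner that sees only perturbed examples and still comes within a constant factor of the best robust test loss.

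Such a learner has two tasks. It must find nearly the right direction, and it must keep the dual norm of its weight vector small, since that norm determines the effect of a perturbation. The original proof handles the first task by iterative localization and the second by constraining every iterate. This suggests the following question.

**Question:** *Can one unconstrained update, with one measure of progress, accomplish both tasks?*

**Our Contributions.** We show that it can. We run a perceptron that favors examples in a band around the current hyperplane, and we let *the width of the band grow with the dual norm of the current vector*. If the vector has the wrong direction, its band cuts across the optimal hyperplane. If its dual norm is too large, its band is wide. In both cases a typical point of the band is far from the optimal hyperplane, which is the margin condition that a perceptron needs.

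With Gaussian weights, this typical distance is a standard deviation $\sigma$ that has a closed form. Lemma 3 shows that the current vector, up to sign, has robust loss at most $2\sigma$. Lemma 4 shows that the update makes progress unless $\sigma$ is small. The perceptron argument and a validation step then finish the proof. Apart from elementary facts, the only outside result we use is Hoeffding's inequality.

**Comparison to related work.** The only earlier proof of the theorem that we know is the original one. It is an induction over $O(\log(1/\varepsilon))$ convex programs, with schedules for the band width, the search radius and the hinge scale. It imports three estimates from Awasthi et al. (2014): a bound on disagreement outside a band, a variance bound inside the band, and uniform convergence of the hinge loss. We need none of these. We keep two ideas of Awasthi et al. (2022), and reprove each in a line. Small robust loss forces a small dual norm (their Lemma 7), and enlarging the radius absorbs train-time corruptions (their Claim 3).

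The closest algorithms minimize normalized sigmoidal losses, and apply to more general marginals than ours. Diakonikolas et al. (2020) normalize by the Euclidean norm. They show that, without input perturbations, a single band width proportional to the noise rate suffices. Their proof combines planar integral estimates with a convergence theorem for nonconvex stochastic gradient descent. Zou et al. (2021) normalize by the dual norm and obtain test-time robustness from unperturbed training inputs. Under conditions on the radius and the noise rate, their approximation factor is $O(1)$ for $\ell_2$, but $O(n^{1/4})$ in the worst case for $\ell_\infty$. Our update has the same form as the gradients in these two works. The new ingredient is to normalize by a weighted *sum* of the two norms, so that one variance controls the whole robust loss.

Localization with Gaussian weights comes from Diakonikolas et al. (2018, Lemma 4.7). Bounding label noise in a band by Cauchy–Schwarz follows Awasthi et al. (2014), and the convergence argument is that of Novikoff (1962). Yan and Zhang (2017), Shen (2021) and Diakonikolas et al. (2022) give localized perceptron and online gradient methods for label noise alone. Lange and Vasilyan (2025) and Lange et al. (2026) obtain near-optimal classification error with $\ell_2$ test-time robustness, in time $n^{\mathrm{poly}(1/\varepsilon)}$.

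## 2. Preliminaries and Definitions

Fix $q\in[1,\infty]$ and let $q^*$ be its dual exponent. Throughout, $P^*$ is a distribution on $\mathbb R^n\times\{-1,+1\}$ whose first marginal is $N(0,I)$. Nothing is assumed about the labels. A vector $w\ne0$ represents the classifier $x\mapsto\operatorname{sgn}\langle w,x\rangle$. Running times count real arithmetic operations, including powers and exponentials.

We write $w^\sharp$ for a vector with $\|w^\sharp\|_q\le1$ and $\langle w^\sharp,w\rangle=\|w\|_{q^*}$. For $q^*<\infty$, take $w_i^\sharp=\operatorname{sgn}(w_i)(|w_i|/\|w\|_{q^*})^{q^*-1}$ on the support of $w$ and zero elsewhere. For $q^*=\infty$, take the signed basis vector at a coordinate of largest magnitude.

We use three elementary Gaussian facts, where $G\sim N(0,1)$.

- $\mathbb E|G|=\sqrt{2/\pi}$.
- The function $a\mapsto\mathbb P[|G|\le a]$ is concave on $[0,\infty)$ and lies between $\frac12\min\{a,1\}$ and $a$.
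- Two classifiers at angle $\theta$ disagree with probability $\theta/\pi$ under $N(0,I)$.

Hoeffding's (1963) inequality states that the frequency of an event in $m$ independent trials differs from its probability by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$.

### 2.1. Definition of Robustness

As in the classification results of Awasthi et al. (2022), a perturbation moves the input and keeps its label.

**Definition 1 ($W_\infty(\ell_q)$ ball)** *A distribution $P$ belongs to $\mathsf{Ball}(P^*,\delta)$ if there is a random triple $(x,y,z)$ with $(x,y)\sim P^*$, $(x+z,y)\sim P$, and $\|z\|_q\le\delta$ almost surely. The perturbation $z$ may depend on both $x$ and $y$.*

The *robust loss* of $w$ at radius $\delta$ is

$$
R_\delta(w):=\sup_{P\in\mathsf{Ball}(P^*,\delta)}\ \mathop{\mathbb P}_{(\widetilde x,y)\sim P}\big[y\ne\operatorname{sgn}\langle w,\widetilde x\rangle\big]
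=\mathop{\mathbb P}_{(x,y)\sim P^*}\big[y\langle w,x\rangle\le\delta\|w\|_{q^*}\big]. \tag{1}
$$

The equality holds because $z=-y\delta w^\sharp$ is a worst perturbation, by Hölder's inequality, and ties have probability zero. The function $R_\delta$ is continuous away from the origin and invariant under positive scaling, so it attains its minimum on the Euclidean unit sphere.

## 3. Efficient train-and-test-robust classification by a perceptron

We prove the following statement. It gives Theorem 4 of Awasthi et al. (2022) with their constants set to $c=1$ and $1+\alpha=2500$. We have not optimized the latter.

**Theorem 2** *There is an algorithm (Figure 1) with the following guarantee for all $q\in[1,\infty]$, $0\le\delta_1\le\delta_2$ and $\varepsilon\in(0,1]$. Given $O(n/\varepsilon^3)$ independent samples from any $\widetilde P\in\mathsf{Ball}(P^*,\delta_1)$, it runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns a unit vector $\widehat w$ such that, with probability at least $2/3$,*

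$$
R_{\delta_2}(\widehat w)\le2500\min_{w\ne0}R_{\delta_2}(w)+\varepsilon .
$$

Write $\delta=\delta_2$. Let $w^*$ minimize $R_\delta$ subject to $\|w^*\|_2=1$, and put $\mathrm{OPT}=R_\delta(w^*)$ and $y^*=\operatorname{sgn}\langle w^*,x\rangle$. A training example is $(\widetilde x,y)$, where $\widetilde x=x+z$ and $\|z\|_q\le\delta$.

For now, suppose we have a guess $\rho>0$ with

$$
\mathrm{OPT}\le\rho\le10^{-3}. \tag{2}
$$

The width of our band is the norm

$$
b(w):=100\big(\rho\|w\|_2+\delta\|w\|_{q^*}\big).
$$

The event in (1) for $w^*$ contains both $\{y\ne y^*\}$ and $\{|\langle w^*,x\rangle|\le\delta\|w^*\|_{q^*}\}$. The second inclusion gives $\frac12\min\{\delta\|w^*\|_{q^*},1\}\le\rho$, so $\delta\|w^*\|_{q^*}\le2\rho$. Hence

$$
\mathbb P[y\ne y^*]\le\rho,\qquad b(w^*)\le300\rho . \tag{3}
$$

**The band.** Fix $w\ne0$ and define

$$
t:=\frac{\langle w,x\rangle}{b(w)},\qquad
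s=s(w):=\mathbb E\,e^{-t^2/2}=\Big(1+\frac{\|w\|_2^2}{b(w)^2}\Big)^{-1/2}.
$$

Since $b(w)\ge100\rho\|w\|_2$ and $\rho\le10^{-3}$, we have

$$
99\rho\le s\le1. \tag{4}
$$

Let $\mu$ be the law of $(x,y,z)$ reweighted by the density $e^{-t^2/2}/s$. For a random scalar or vector $X$, write $\|X\|_\mu=(\mathbb E_\mu\|X\|_2^2)^{1/2}$.

Multiplying densities shows that, under $\mu$, the point $x$ is a centered Gaussian with inverse covariance $I+ww^\top/b(w)^2$. It therefore has variance $s^2$ along $w$ and variance $1$ in the orthogonal directions. In particular,

$$
\|x\|_\mu\le\sqrt n,\qquad \|t\|_\mu=s\|w\|_2/b(w)\le1. \tag{5}
$$

Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $w^*$. Under $\mu$ we have $\langle w^*,x\rangle\sim N(0,\sigma^2)$, where

$$
\sigma=\sigma(w):=\sqrt{s^2\cos^2\theta+\sin^2\theta}\ \ge\ \max\{s,\sin\theta\}. \tag{6}
$$

The first lemma shows that $\sigma$ controls the robust loss. We use radius $3\delta$ to leave room for validation on perturbed data.

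**Lemma 3 (Upper bound on robust loss)** *Under (2), every $w\neq0$ satisfies $\min\{R_{3\delta}(w),R_{3\delta}(-w)\}\le2\sigma$.*

**Proof** Choose the sign of $w$ so that its angle with $w^*$ is $\theta$. If $y\langle w,x\rangle\le3\delta\|w\|_{q^*}$, then $y\ne y^*$, or $\operatorname{sgn}\langle w,x\rangle\ne y^*$, or $|t|\le0.03$. The first event has probability at most $\rho\le s/99$. The second has probability $\theta/\pi\le\frac12\sin\theta$. The third implies $e^{-t^2/2}\ge0.99$, so it has probability at most $s/0.99$ by Markov's inequality. By (6), the sum is at most $2\sigma$. ■

**The update.** The vector $v:=100(\rho w/\|w\|_2+\delta w^\sharp)$ satisfies $\langle v,w\rangle=b(w)$, and $|\langle v,u\rangle|\le b(u)$ for every $u$. On seeing $(\widetilde x,y)$, we add to $w$ the vector

$$
g=g_\rho(w;\widetilde x,y):=e^{-(|\widetilde t|+0.01)^2/2}\;y\,(\widetilde x-\widetilde t\,v),
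\qquad\text{where }\ \widetilde t:=\frac{\langle w,\widetilde x\rangle}{b(w)}. \tag{7}
$$

This is the perceptron step $y\widetilde x$, weighted toward the band and corrected so that $\langle g,w\rangle=0$. The offset $0.01$ ensures that no perturbation can raise the weight above $e^{-t^2/2}$.

**Lemma 4 (Lower bound on progress)** *Under (2), every $w\ne0$ satisfies*

$$
\mathbb E\|g\|_2^2\le4ns,\qquad \mathbb E\langle g,w^*\rangle\ge s\,(\sigma/2-306\rho).
$$

**Proof** Write

$$
g=e^{-t^2/2}\,r\,y\,(x+\zeta),\qquad r:=e^{(t^2-(|\widetilde t|+0.01)^2)/2},\qquad \zeta:=z-\widetilde t\,v .
$$

We show that $ry$ is close to $y^*$ and that $\zeta$ has little effect. Hölder's inequality gives $|\langle z,u\rangle|\le0.01\,b(u)$ for every $u$. Taking $u=w$ gives $|\widetilde t-t|\le0.01$, so

$$
|t|\le|\widetilde t|+0.01\le|t|+0.02 .
$$

Thus $0<r\le1$. Using $1-e^{-a}\le a$, we also get $1-r\le0.02|t|+0.0002$. By (3) and (4), $\mu[y\ne y^*]\le\rho/s\le1/99$. With (5), these bounds give

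$$
\|ry-y^*\|_\mu\le\|1-r\|_\mu+\|y-y^*\|_\mu\le0.0202+\frac2{\sqrt{99}}<\frac14 . \tag{8}
$$

Next, $|\langle\zeta,u\rangle|\le(|t|+0.02)\,b(u)$ for every $u$. The $\ell_{q^*}$ norms of two Euclidean unit vectors differ by a factor of at most $\sqrt n$. Maximizing over unit vectors $u$ therefore gives $\|\zeta\|_2\le(|t|+0.02)\sqrt n\,b(w^*)$. By (3) and (5),

$$
\|\langle\zeta,w^*\rangle\|_\mu\le306\rho,\qquad \|\zeta\|_\mu\le306\rho\sqrt n\le\sqrt n . \tag{9}
$$

The first assertion follows, since $\mathbb E\|g\|_2^2\le s\|x+\zeta\|_\mu^2\le4ns$. For the second, Cauchy–Schwarz with (8) and (9) gives

$$
\begin{aligned}
\frac1s\,\mathbb E\langle g,w^*\rangle
&=\mathbb E_\mu|\langle w^*,x\rangle|+\mathbb E_\mu\big[(ry-y^*)\langle w^*,x\rangle\big]+\mathbb E_\mu\big[ry\langle\zeta,w^*\rangle\big]\\
&\ge\sqrt{2/\pi}\,\sigma-\sigma/4-306\rho\ \ge\ \sigma/2-306\rho .\qquad\blacksquare
\end{aligned}
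$$

The algorithm runs this update once for each guess $\rho$, and then selects among all the iterates and their negatives.

> **BAND-PERCEPTRON**$(\widetilde P,q,\delta,\varepsilon)$
>
> **Input:** Sample access to $\widetilde P$, the exponent $q$, the test radius $\delta$, and the accuracy $\varepsilon$.
>
> 1. For each guess $\rho$:
>    - (a) Let $w_0$ be any unit vector.
>    - (b) For $k=0,\dots,T_\rho-1$, draw a fresh example $(\widetilde x,y)$ and set $w_{k+1}=w_k+g_\rho(w_k;\widetilde x,y)$.
> 2. Let $S$ be the list of all vectors $\pm w_k/\|w_k\|_2$ from all runs.
> 3. **Output:** Draw $m$ fresh examples. Return the $w\in S$ for which the fewest of them satisfy $y\langle w,\widetilde x\rangle\le2\delta\|w\|_{q^*}$.

Figure 1: A perceptron whose band width is a norm.

**Parameter Settings.** The guesses are the numbers $\rho=2^j\varepsilon/2500$, for $j=0,1,\dots$, that do not exceed $10^{-3}$. There is at least one. We set $T_\rho=\lceil n/\rho^3\rceil$ and $m=\lceil8\varepsilon^{-2}\ln(20|S|)\rceil$. Each update is orthogonal to the current vector, so $\|w_k\|_2\ge1$ and every step is well defined.

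A single run has the following guarantee.

**Theorem 5** *Call $w$ good if $\min\{R_{3\delta}(w),R_{3\delta}(-w)\}\le1250\rho$. If $\rho$ satisfies (2), then its run contains a good iterate with probability at least $98/99$.*

**Proof** Let $\tau$ be the index of the first good iterate, or $T_\rho$ if there is none. Put $M=\mathbb E\sum_{k<\tau}s(w_k)$. For $k<\tau$, Lemma 3 gives $\sigma(w_k)>625\rho$, so $\sigma(w_k)/2-306\rho\ge4\rho$.

Both $w_k$ and the event $\{k<\tau\}$ are determined before the next example is drawn. We may therefore apply Lemma 4 conditionally at each step and sum. Since each update is orthogonal to the current vector, we obtain

$$
\mathbb E\langle w_\tau,w^*\rangle\ge-1+4\rho M,\qquad \mathbb E\|w_\tau\|_2^2\le1+4nM .
$$

By Cauchy–Schwarz, $4\rho M\le1+\sqrt{1+4nM}$. If $M\ge1$, the right side is at most $4\sqrt{nM}$, and so $M\le n/\rho^2$. This bound also holds if $M<1$. On the other hand, (4) gives $M\ge99\rho\,T_\rho\,\mathbb P[\tau=T_\rho]$. Hence $\mathbb P[\tau=T_\rho]\le1/99$. ■

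**Proof of Theorem 2** Let $\rho$ be the smallest number $2^j\varepsilon/2500$, with $j\ge0$, that is at least $\mathrm{OPT}$. Then $1250\rho\le2500\,\mathrm{OPT}+\varepsilon/2$. With probability at least $98/99$, some $\bar w\in S$ has $R_{3\delta}(\bar w)\le1250\rho$. This follows from Theorem 5 if $\rho\le10^{-3}$, and otherwise it holds because $1250\rho>1$.

Let $\widetilde R(w)=\mathbb P[y\langle w,\widetilde x\rangle\le2\delta\|w\|_{q^*}]$. By (1) and Hölder's inequality,

$$
R_\delta(w)\le\widetilde R(w)\le R_{3\delta}(w).
$$

Condition on $S$. By Hoeffding's inequality and a union bound, the frequencies in step 3 estimate $\widetilde R$ within $\varepsilon/4$ on all of $S$, except with probability $2|S|e^{-m\varepsilon^2/8}\le1/10$. Thus, with probability at least $1-\frac1{99}-\frac1{10}>\frac23$,

$$
R_\delta(\widehat w)\le\widetilde R(\widehat w)\le\widetilde R(\bar w)+\frac\varepsilon2\le R_{3\delta}(\bar w)+\frac\varepsilon2\le2500\,\mathrm{OPT}+\varepsilon .
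$$

The algorithm uses $\sum_\rho T_\rho+m=O(n/\varepsilon^3)$ samples. Each update takes $O(n)$ operations. Step 3 takes $O(nm|S|)$ operations, and $|S|=O(n/\varepsilon^3)$. ■

## 4. Consequences and Discussion

Theorem 2 extends to any ratio between the two radii. It also gives the parameter recovery guarantee in Theorem 9 of Awasthi et al. (2022), with no assumption on the starting vector. Appendix A contains the two short deductions.

**Corollary 6**

*(a) For any $\delta_1,\delta_2>0$, running Figure 1 with $\delta=\max\{\delta_1,\delta_2\}$ gives the guarantee of Theorem 2 with factor $2500(1+\delta_1/\delta_2)$.*

*(b) Suppose that $\delta_1\le\delta_2$ and $\mathbb P[y\ne y^*]+\delta_2\|w^*\|_{q^*}\le\varepsilon/10^4$. Running Figure 1 with accuracy $\varepsilon/20$ gives $\|\widehat w-w^*\|_2\le\varepsilon$ with probability at least $2/3$.*

Awasthi et al. (2022) have separate results on regression, mean estimation, and additional training corruptions in total variation distance. We do not treat those here. In the last setting, arbitrary outliers would invalidate (9). It would be interesting to know whether a comparably simple update can tolerate them.

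## Appendix A. Consequences: Proof of Corollary 6

(a) Only the case $\lambda:=\delta_1/\delta_2>1$ needs proof. For a unit vector $w$, equation (1) and the concavity of $a\mapsto\mathbb P[|G|\le a]$ give

$$
R_{\delta_1}(w)\le R_0(w)+\lambda\,\mathbb P\big[|\langle w,x\rangle|\le\delta_2\|w\|_{q^*}\big]\le(1+\lambda)R_{\delta_2}(w).
$$

Now apply Theorem 2 with both radii equal to $\delta_1$, and use $R_{\delta_2}(\widehat w)\le R_{\delta_1}(\widehat w)$.

(b) By (1), $\mathrm{OPT}\le\mathbb P[y\ne y^*]+\delta_2\|w^*\|_{q^*}\le\varepsilon/10^4$. The distance between two unit vectors is at most their angle, which is $\pi$ times their probability of disagreement. Whenever they disagree, one of them errs. So, on the event of Theorem 2,

$$
\|\widehat w-w^*\|_2\le\pi\big(R_{\delta_2}(\widehat w)+\mathrm{OPT}\big)\le\pi\big(2501\,\mathrm{OPT}+\varepsilon/20\big)\le\varepsilon .\qquad\blacksquare
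$$
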